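# A Short Stability Proof for the Reduced Model of Hip Energized Hopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the main theorem of Rozen-Levy, McMahon and Koditschek on hip energized monopedal hopping. Under their modeling assumptions, with fixed positive gains, critical pitch damping and a sufficiently small parameter $\epsilon$, the liftoff return map has a locally exponentially stable fixed point within $O(\epsilon)$ of their closed form gait. The assumptions make this map exactly triangular: a linear pitch map drives a scalar energy map, and these drive an affine map of two angles. The proof therefore needs neither the hybrid averaging theorem nor the conjecture that the original statement assumes.

**Keywords:** Legged Robots, Return Maps, Cascade Stability

## 1 Introduction

A hopping robot with a single hip motor must use the same torque to hold up its body and to replace the energy lost in its leg. Rozen-Levy, McMahon and Koditschek (2026), cited below as RMK, designed a controller that does both and demonstrated it on the Penn Jerboa. Their Theorem 1 concerns a spring-loaded inverted pendulum (SLIP) with attitude, reduced by the assumptions in their Tables 3–5. It locates a periodic gait and shows that the gait is asymptotically stable for small $\epsilon$, given bounds on the gains and a conjecture about continuous time disturbances.

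Our proof starts from one observation. After RMK's reduction, neither the leg angle nor the energy ratio occurs on the right side of the stance equations. Stance merely shifts these two angles by amounts that depend on the energy. Flight preserves the energy and acts affinely on the angles. Translational stability is thus a question about one scalar map and one constant $2\times2$ matrix.

### 1.1 Background Literature

The only earlier proof we know is RMK's. It passes to offset and phase difference coordinates following De (2017), and verifies the hypotheses of the hybrid averaging theorem of De, Burden and Koditschek (2018). It then joins the pitch and translational subsystems by means of RMK's Conjecture 1. The model, its coordinates, the pitch-to-translation cascade and the fixed point formulas used here all come from RMK.

Our tools are classical. The first order expansion of a period map is the basic calculation of averaging (Guckenheimer and Holmes 1983, §4.1), and our energy equation resembles the vertical hopper of De, Burden and Koditschek (2018). The root test is the quadratic case of the Schur–Cohn–Jury criterion (Jury 1964). The weighted norm argument for cascades is standard.

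Triangular return maps have been used for other running models by Duperret and Koditschek (2019) and by Sever, Karagöz and Ankaralı (2026). Veer, Rakesh and Poulakakis (2019) showed in general that the robustness of a hybrid periodic orbit can be read from its forced return map. We take the same viewpoint, but need only Grönwall's inequality over one stride.

### 1.2 Contributions

Table 1 compares the two proofs. All results concern RMK's reduced model.

**Table 1.** What replaces each step of the original proof.

| Step | RMK | This paper |
|---|---|---|
| Pitch | Eigenvalues of a truncated matrix | Three signs of the exact characteristic polynomial |
| Translational stability | Two further coordinate changes, reset expansion, hybrid averaging | A scalar map and a constant $2\times2$ matrix |
| Location of the gait | Phase offset lemmas, hybrid averaging | Two linear equations and a first order expansion |
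| Interconnection | Conjecture 1 | Grönwall's inequality and a weighted norm |

**A Direct Proof:** Theorem 1 recovers RMK's fixed point and proves local exponential stability for fixed positive gains, critical pitch damping and small $\epsilon$. No conjecture is assumed.

**Explicit Gain Conditions:** Proposition 1 gives a sufficient integrator bound for the critically damped pitch loop. Proposition 2 gives the exact range of stabilizing stepping gains for small $\epsilon$.

### 1.3 Paper Overview

Section 2.1 states the model and deduces the theorem from two propositions. These are proved in Sections 2.2 and 2.3. Section 3 discusses the scope of the result and is not needed for the proof.

## 2 Model and Formal Analysis

We write (RMK $n$) for equation $n$ of RMK. A matrix or polynomial is called *stable* if all its eigenvalues or roots lie in the open unit disc.

### 2.1 The Reduced Pitch Unlocked SLIP

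The following parameters are positive: mass $m$, inertia $I$, leg rest length $r_0$, damping $b$, gravity $g$, leg frequency $\omega_r$ and its rescaled value $\tilde\omega_r$, and the stance and flight times $T_s,T_f$ of the pitch model. As in RMK's calculations, $\epsilon$ varies where it is displayed and these parameters are held fixed.

#### 2.1.1 Pitch Dynamics

The pitch $\phi$, with target $\phi^d$, and the torque bias $\bar\tau$ obey (RMK 11, 12):

$$
\begin{aligned}
\ddot\phi&=0 &&\text{in flight, for time }T_f,\\
I\ddot\phi&=r_0(\bar\tau^*-\bar\tau)-\epsilon k_p(\phi-\phi^d)-\sqrt\epsilon\,k_d\dot\phi &&\text{in stance, for time }T_s,\\
\bar\tau&\mapsto\bar\tau+\epsilon^2k_\tau(\phi-\phi^d) &&\text{at liftoff.}
\end{aligned}\tag{1}
$$

The constant moments have been collected in

$$
\bar\tau^*=\frac{mg}{r_0}\bigl(\chi d_x-r_0\sin\Xi_{\theta,g}\bigr),\tag{2}
$$

where $\chi,d_x,\Xi_{\theta,g}$ are model constants. The sign of the last term follows (RMK 11, 13), whereas (RMK 1c, 3) give the opposite sign. Our proof applies to either choice.

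#### 2.1.2 Translational Dynamics

RMK describe the leg length $r$ and leg angle $\theta$ through a radial phase $\sigma$, an energy ratio $\psi$ and an energy $a$ (their $\psi_r,\psi_e,a_e$):

$$
\omega_r(r_0-r)=a\cos\psi\cos\sigma,\qquad \dot r=a\cos\psi\sin\sigma,\qquad r\dot\theta=a\sin\psi.\tag{3}
$$

Given a target ratio $\psi^d$ and a model constant $\gamma\in(0,1)$, put

$$
s=\sin\gamma\psi^d,\quad c=\cos\gamma\psi^d,\quad f=\frac{\bar\tau^*}{m},\quad B=\frac bm,\quad \hat a=\frac{2fs}{Bc^2}.
$$

We assume throughout that $\hat a>0$ and $|\psi^d|<\pi/2$. These conditions say that RMK's fixed point formula describes a liftoff state.

Stance runs from $\sigma=-\pi/2$ to $\sigma=\pi/2$. With the pitch at equilibrium, the stance equations are (RMK 56):

$$
\begin{aligned}
\dot\sigma&=\omega_r+\epsilon\Bigl[\Bigl(\frac{as^2}{r_0c}-\frac{G}{ac}\Bigr)\cos\sigma-B\sin\sigma\cos\sigma\Bigr],\\
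\dot a&=\epsilon\,h(\sigma,a),\qquad h(\sigma,a):=fs-Bc^2a\sin^2\sigma-Gc\sin\sigma,\\
\dot\psi&=\frac{fc}{a}+\epsilon\Bigl[\frac{Gs}{a}\sin\sigma+Bsc\sin^2\sigma\Bigr],\\
\dot\theta&=\frac{as}{r_0}+\epsilon\,\frac{a^2sc}{r_0^2\tilde\omega_r}\cos\sigma.
\end{aligned}\tag{4}
$$

The constant $G$ is specified below. Flight and the stepping law (RMK 19, 22 and Assumption 18) send a liftoff state $(a,\psi,\theta)$ to the touchdown state

$$
\begin{aligned}
a_{\rm td}&=a,\qquad \psi_{\rm td}=\psi+\theta+\theta_{\rm td},\\
\theta_{\rm td}&=(1-\epsilon\alpha)\Bigl[-\theta+\epsilon k_e(\psi^d-\psi)-\frac{\pi}{\omega_e(a)}\Bigr]+\epsilon\alpha\Bigl[\theta-\frac{\pi}{\omega_\theta(a)}\Bigr].
\end{aligned}\tag{5}
$$

The two feedforward functions are those of RMK's Appendix D, with their leading terms factored out:

$$
\begin{aligned}
\omega_e(a)&=\frac{a\omega_r}{fc}\bigl(1-\epsilon L_e(a)\bigr),&
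L_e(a)&=\frac{aBs}{2f}-\frac{2s^2}{\pi c\,\omega_r}\Bigl(\frac a{r_0}-\frac{G_0}a\Bigr),\\
\omega_\theta(a)&=\frac{r_0\omega_r}{as}\bigl(1-\epsilon L_\theta(a)\bigr),&
L_\theta(a)&=\frac{2ac}{\pi r_0\tilde\omega_r}-\frac{2}{\pi c\,\omega_r}\Bigl(\frac{as^2}{r_0}-\frac{(1+c^2)G_0}{a}\Bigr).
\end{aligned}\tag{6}
$$

Here $G_0=g\cos\frac{\pi Bc^3}{4s\omega_r}$ and $G=g\cos\frac{\pi}{2\omega_e(\hat a)}$. Substituting $\hat a$ into (6) shows that $G=G_0+O(\epsilon)$.

#### 2.1.3 Cascade Structure

Write $x=(a,\psi,\theta)$ and $y=(\phi-\phi^d,\dot\phi,\bar\tau-\bar\tau^*)$. When $y\ne0$, the hip torque (RMK 2) replaces the tangential force $\bar\tau^*$ by

$$
\bar\tau+\frac{\epsilon k_p(\phi-\phi^d)+\sqrt\epsilon\,k_d\dot\phi}{r}.
$$

The stepping law may also use the current $\bar\tau$ in place of $\bar\tau^*$. We use only the form of this coupling: it adds to (4) and (5) terms that are smooth in the state and vanish at $y=0$.

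The liftoff return map is therefore

$$
P(x,y)=\bigl(S(x,y),\,Ay\bigr).
$$

Here $A$ is the stride matrix of (1), and $S_0:=S(\cdot,0)$ is the reset (5) followed by the flow of (4). We make no further modeling approximation.

#### 2.1.4 Fixed Points and Stability

**Theorem 1** (Stability of the Reduced 3 DoF SLIP). *In the model of Sections 2.1.1–2.1.3, fix the gains, with $k_e\ne0$. There is $\epsilon_0>0$ such that the following hold for $0<\epsilon<\epsilon_0$.*

*(i) The map $P$ has a fixed point with $(\phi,\dot\phi,\bar\tau)=(\phi^d,0,\bar\tau^*)$ and*

$$
(r,\theta,\dot r,\dot\theta)=\Bigl(r_0,\ \frac{\pi}{2\omega_\theta(\hat a)}-\frac{\pi}{2\omega_e(\hat a)},\ \hat a\cos\psi^d,\ \frac{\hat a\sin\psi^d}{r_0}\Bigr)+O(\epsilon).\tag{7}
$$

*(ii) If $k_p,k_\tau,k_e,\alpha>0$ and $k_d=2\sqrt{k_pI}$, this fixed point is locally exponentially stable.*

Since $\hat a=2\bar\tau^*\sec(\gamma\psi^d)\tan(\gamma\psi^d)/b$, the fixed point is (RMK 30). RMK obtain it for $\epsilon k_e,\epsilon\alpha\in(0,1)$, and their gain bounds imply the hypotheses of (ii). Theorem 1 thus contains their theorem.

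*Proof.* The map $A$ fixes $y=0$, and Proposition 2 supplies a fixed point $x^*$ of $S_0$. At liftoff, (3) is the polar coordinate change $(\dot r,r_0\dot\theta)=(a\cos\psi,a\sin\psi)$. It is a local diffeomorphism, and it turns the estimate in Proposition 2 into (7). This proves (i).

Under the hypotheses of (ii), Propositions 1 and 2 show that $A$ and $DS_0(x^*)$ are stable for small $\epsilon$. Fix such an $\epsilon$, and choose norms in which both matrices are strict contractions.

Near the periodic stance trajectory $\dot\sigma>0$, so we may use $\sigma\in[-\pi/2,\pi/2]$ as the independent variable. Since (1) is linear in $y$, a liftoff pitch error $y$ stays $O(|y|)$ during the next stride. It therefore changes the touchdown state and the stance vector field by $O(|y|)$. Grönwall's inequality gives a constant $C>0$ with

$$
|S(x,y)-S_0(x)|\le C|y|
$$

near $(x^*,0)$. Hence, for some $\rho<1$ and on a smaller neighborhood,

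$$
|S(x,y)-x^*|\le\rho|x-x^*|+C|y|,\qquad |Ay|\le\rho|y|.
$$

The weighted distance $V=|x-x^*|+\frac{2C}{1-\rho}|y|$ then satisfies $V\circ P\le\frac{1+\rho}{2}V$. Its small sublevel sets are invariant, and it decays geometrically on them. ∎

### 2.2 Pitching Subsystem

Both subsystems use the following test.

**Lemma 1** (Quadratic Test). *A real monic quadratic $Q$ is stable if and only if $Q(1)>0$, $Q(-1)>0$ and $Q(0)<1$.*

*Proof.* Nonreal roots have squared modulus $Q(0)$, and in that case $Q(\pm1)>0$ automatically. For real roots, $Q(\pm1)>0$ says that both lie in the same component of $\mathbb R\setminus\{-1,1\}$. Their product $Q(0)$ is then below $1$ exactly when that component is $(-1,1)$. ∎

For $k_p>0$, put

$$
\omega=\sqrt{\epsilon k_p/I},\quad \kappa=\omega T_s,\quad \eta=e^{-2\kappa},\quad \ell=\omega^2T_sT_f,\quad \mu=\epsilon k_\tau r_0/k_p.
$$

**Proposition 1** (Pitch Stability). *Let $k_p>0$ and $k_d=2\sqrt{k_pI}$. If $\ell<4$ and $0<\mu\le1-\eta$, then $A$ is stable. For fixed $k_p,k_\tau>0$, these inequalities hold for all small $\epsilon$.*

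*Proof.* The last sentence holds because $\ell$ and $\mu$ are of order $\epsilon$, while $1-\eta$ is of order $\sqrt\epsilon$.

Rescale $y$ to $\xi=\phi-\phi^d$, $v=\dot\phi/\omega$ and $u=r_0(\bar\tau-\bar\tau^*)/(\epsilon k_p)$. In stance, $\ddot\xi+2\omega\dot\xi+\omega^2(\xi+u)=0$. Flight followed by stance therefore multiplies $(\xi+u,v)^T$ by

$$
N=e^{-\kappa}\begin{bmatrix}1+\kappa&\kappa\\-\kappa&1-\kappa\end{bmatrix}\begin{bmatrix}1&\omega T_f\\0&1\end{bmatrix},
$$

after which $u$ becomes $u+\mu\xi$. Note that $N_{11}=e^{-\kappa}(1+\kappa)\in(0,1)$. The characteristic polynomial of $N$ is

$$
n(\lambda)=\lambda^2-e^{-\kappa}(2-\ell)\lambda+\eta.
$$

It satisfies $n(\eta)=\eta\,n(1)$. Also $n(\pm1)>(1-e^{-\kappa})^2>0$, because $|2-\ell|<2$.

In $p(\lambda):=\det(\lambda-A)$, subtract $\mu$ times the first row from the third:

$$
p(\lambda)=\begin{vmatrix}\lambda-N_{11}&-N_{12}&1-N_{11}\\-N_{21}&\lambda-N_{22}&-N_{21}\\-\mu\lambda&0&\lambda-1\end{vmatrix}
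=(\lambda-1)n(\lambda)+\mu\lambda\bigl[(1-N_{11})\lambda+\eta-N_{22}\bigr].
$$

Thus $p(0)=-\eta$, and

$$
\begin{aligned}
p(1)&=\mu\,n(1)>0,\\
p(\eta)&=-\eta\bigl[(1-\eta-\mu)\,n(1)+\mu(1-N_{11})(1-\eta)\bigr]<0,\\
p(-1)&=-(2-\mu)\,n(-1)-2\mu(N_{11}+\eta)<0.
\end{aligned}\tag{8}
$$

So $p$ has a root $\lambda_0\in(\eta,1)$. The quotient $Q=p/(\lambda-\lambda_0)$ has $Q(\pm1)>0$ and $Q(0)=\eta/\lambda_0<1$. Lemma 1 finishes the proof. ∎

### 2.3 Unperturbed Translational Subsystem

The right sides of (4) involve only $\sigma$ and $a$. A stance that starts with energy $a$ therefore ends with an energy $E(a)$, and adds to $\psi$ and $\theta$ increments $\Delta_\psi(a)$ and $\Delta_\theta(a)$. None of these depends on the angles.

**Proposition 2** (Translational Fixed Point and Stability). *There is $\epsilon_1>0$, independent of the gains, with the following property. If $0<\epsilon<\epsilon_1$, $k_e\ne0$ and $\epsilon\alpha\ne1$, then $S_0$ has a fixed point $x^*$ such that $DS_0(x^*)$ is stable if and only if*

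$$
0<\epsilon\alpha<1\quad\text{and}\quad0<\epsilon k_e<2.\tag{9}
$$

*For fixed gains, as $\epsilon\to0$,*

$$
x^*=\Bigl(\hat a,\ \psi^d,\ \frac{\pi}{2\omega_\theta(\hat a)}-\frac{\pi}{2\omega_e(\hat a)}\Bigr)+O(\epsilon).
$$

*Proof.* Put $q=(1-\epsilon\alpha)\epsilon k_e$. By (5), the map $S_0$ has the exact form

$$
a\mapsto E(a),\qquad
\begin{bmatrix}\psi\\\theta\end{bmatrix}\mapsto M\begin{bmatrix}\psi\\\theta\end{bmatrix}+w(a),\qquad
M=\begin{bmatrix}1-q&2\epsilon\alpha\\-q&2\epsilon\alpha-1\end{bmatrix},
$$

for a smooth function $w$. The characteristic polynomial $Q$ of $M$ satisfies

$$
Q(1)=2(1-\epsilon\alpha)\epsilon k_e,\qquad Q(-1)=4\epsilon\alpha,\qquad 1-Q(0)=(1-\epsilon\alpha)(2-\epsilon k_e).
$$

The numbers $\epsilon k_e$ and $2-\epsilon k_e$ cannot both be negative. By Lemma 1, $M$ is therefore stable exactly when (9) holds.

Lemma 2 below gives a fixed point $a^*=\hat a+O(\epsilon)$ of $E$ with $0<E'(a^*)<1$. Since $Q(1)\ne0$, it extends uniquely to a fixed point $x^*=(a^*,\psi^*,\theta^*)$ of $S_0$. The Jacobian there is block triangular with diagonal blocks $E'(a^*)$ and $M$. This proves the stability claim.

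To locate $x^*$, evaluate all functions at $a^*$. Periodicity of $\psi$ and of $\theta$ gives, respectively,

$$
-\theta^*=\theta_{\rm td}+\Delta_\psi,\qquad \theta^*=\theta_{\rm td}+\Delta_\theta.
$$

Hence $\theta^*=(\Delta_\theta-\Delta_\psi)/2$. Inserting the two identities into the two brackets of (5) cancels $\theta_{\rm td}$ and leaves

$$
\epsilon k_e(\psi^*-\psi^d)=\Bigl(\Delta_\psi-\frac\pi{\omega_e}\Bigr)+\frac{\epsilon\alpha}{1-\epsilon\alpha}\Bigl(\Delta_\theta-\frac\pi{\omega_\theta}\Bigr).
$$

By Lemma 2 the right side is $O(\epsilon^2)$, so $\psi^*=\psi^d+O(\epsilon)$. The same lemma, with $a^*=\hat a+O(\epsilon)$, gives the stated value of $\theta^*$. ∎

**Lemma 2** (One Stance). *For small $\epsilon$, the functions $E,\Delta_\psi,\Delta_\theta$ are smooth on $J=[\hat a/2,2\hat a]$. The map $E$ has a fixed point $a^*=\hat a+O(\epsilon)$ with $0<E'(a^*)<1$, and*

$$
\Delta_\theta(a^*)=\frac{\pi}{\omega_\theta(a^*)}+O(\epsilon),\qquad
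\Delta_\psi(a^*)=\frac{\pi}{\omega_e(a^*)}+O(\epsilon^2).
$$

*Proof.* Put $\delta=\epsilon/\omega_r$ and treat $G\in[-g,g]$ as a parameter. For small $\delta$ we have $\dot\sigma>0$ when $a$ is near $J$, so we may divide (4) by $\dot\sigma$. This gives $da/d\sigma=\delta h(\sigma,a)+O(\delta^2)$, with a right side smooth in $(\sigma,a,\delta,G)$. By smooth dependence on parameters, the solution starting at $a_0\in J$ exists throughout stance and satisfies

$$
a(\sigma)=a_0+\delta\int_{-\pi/2}^{\sigma}h(t,a_0)\,dt+O(\delta^2).\tag{10}
$$

The derivative of the remainder with respect to $a_0$ is also $O(\delta^2)$. The two increments are integrals along this solution, so they are smooth as well.

At $\sigma=\pi/2$, with $\nu=\pi Bc^2/2>0$, we obtain

$$
E(a_0)=a_0-\delta\nu(a_0-\hat a)+O(\delta^2),\qquad E'(a_0)=1-\delta\nu+O(\delta^2).
$$

Thus $E(a_0)-a_0$ changes sign within $O(\delta)$ of $\hat a$. This gives $a^*$, and $0<E'(a^*)<1$ for small $\delta$.

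Next, $d\theta/d\sigma=a^*s/(r_0\omega_r)+O(\epsilon)$ along the stance starting at $a^*$. Integrating and comparing with (6) gives the estimate for $\Delta_\theta$.

For $\Delta_\psi$ we need one more order. Since $h(\sigma,\hat a)=fs\cos2\sigma-Gc\sin\sigma$, equation (10) gives

$$
a(\sigma)=a^*+\delta\bigl(\tfrac12fs\sin2\sigma+Gc\cos\sigma\bigr)+O(\delta^2).
$$

Substitute this into $\dot\psi/\dot\sigma$, and write "odd" for terms odd in $\sigma$:

$$
\frac{d\psi}{d\sigma}=\frac{fc}{a^*\omega_r}\Bigl[1+\epsilon\frac{a^*Bs}{f}\sin^2\sigma-\delta\Bigl(\frac{Gc}{a^*}+\frac{a^*s^2}{r_0c}-\frac{G}{a^*c}\Bigr)\cos\sigma+\text{odd}+O(\epsilon^2)\Bigr].
$$

The expression in round brackets equals $\frac{s^2}{c}\bigl(\frac{a^*}{r_0}-\frac G{a^*}\bigr)$. On $[-\pi/2,\pi/2]$, the means of $\sin^2\sigma$, $\cos\sigma$ and the odd terms are $1/2$, $2/\pi$ and $0$. Using $G=G_0+O(\epsilon)$ and (6), we conclude that

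$$
\Delta_\psi(a^*)=\frac{\pi fc}{a^*\omega_r}\bigl[1+\epsilon L_e(a^*)+O(\epsilon^2)\bigr]=\frac{\pi}{\omega_e(a^*)}+O(\epsilon^2).\qquad∎
$$

## 3 Discussion

### 3.1 Scope of the Model

Like RMK's theorem, Theorem 1 concerns the reduced equations at small $\epsilon$. Triangularity comes from their Assumptions 8 and 9, which freeze the trigonometric functions of $\psi$ and $\theta$. We follow RMK in applying these to all the stance equations. We make no claim about the unreduced Lagrangian system.

RMK's Assumption 12 can also be read as letting $\omega_r=\tilde\omega_r/\epsilon$ grow as $\epsilon\to0$. The proof covers that reading as long as $\hat a$ stays in a compact subset of $(0,\infty)$. Indeed, the energy estimates are made in terms of $\delta=\epsilon/\omega_r$, and all constants in Lemma 2 are uniform for $\omega_r$ bounded below.

### 3.2 The Pitch Integrator Bound

In Theorem 1, as in RMK's statement, the gains are chosen before $\epsilon_0$. This order matters. RMK's Proposition 1 is derived after discarding $O(\epsilon^2)$ entries of the pitch matrix, and its bounds alone do not ensure stability at a given $\epsilon$.

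For example, take $I=2$, $r_0=T_s=T_f=1$, $\epsilon k_p=2$ and $\epsilon^2k_\tau=3$, with critical damping. RMK's bounds read $\ell<4$ and $\epsilon^2k_\tau<4$, and both hold. Here $\kappa=\ell=1$ and $\mu=3/2$, so the identity for $p(\eta)$ in (8) gives $p(\eta)>0.019$. Since $p(0)<0$, the polynomial $p$ has a root in $(0,\eta)$. The three roots have product $\eta$, so one of the other two lies outside the unit circle.

The condition $0<\mu\le1-\eta$ in our Proposition 1 is a replacement for the integrator bound that is valid at every $\epsilon$.

## 4 Conclusion

RMK's reduced hopper is a cascade of pitch, energy and angles. Two stages are decided by the quadratic root test, and the third by a scalar integral. For fixed positive gains, critical pitch damping and small $\epsilon$, this yields their gait and its local exponential stability without the hybrid averaging theorem or their Conjecture 1.
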